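# The Behaviours that Incentives Can Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a causal influence diagram, which decision rules can an objective make uniquely optimal? Existing criteria identify the variables to which an optimal agent may respond, but some rules built from those variables cannot be incentivized by any objective. We characterize the rules that can be, in every single-decision diagram. The criterion is a linear program that uses only the diagram and the distribution of the agent's observations. It is always sound, and it is complete in almost every environment whose hidden variables have enough states. If that distribution is not given, the problem is NP-hard on a fixed diagram with four observations. For diagrams with one utility node, we derive sound and complete graphical criteria for the sets of observations that an incentivized rule can use, and for the sets on which every rule can be incentivized. Both are governed by Verma constraints, which go beyond d-separation.

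## 1 Introduction

When we worry about an agent's incentives, we often have a whole rule of conduct in mind:

- A lender approves everyone from one district and nobody from another.
- An assistant follows instructions exactly when it is being evaluated.
- A classifier uses a protected attribute, but ignores the feature that the attribute was meant to help it interpret.

Carey et al. (2020) showed how to tell from a causal influence diagram whether an optimal decision can be forced to *respond* to a given variable. Their criterion is sound and complete, but it treats variables one at a time. It does not say what form the response can take.

Diagrams turn out to restrict the form as well. Suppose a lender observes an applicant's district $Z$, school $X$ and qualification $Y$, all binary, and makes a binary decision $D$. Hidden aptitude $H$ affects both schooling and the lender's utility $U$:

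$$Z\to X\to Y\to U,\qquad X\leftarrow H\to U,\qquad D\to U .$$

This diagram admits a response incentive on $Z$. Indeed, no subset of $\{X,Y\}$ d-separates $Z$ from $U$. Yet the rule $D=Z$ is never the unique optimal policy.

To see why, assume that every $(z,x,y)$ has positive probability, since otherwise no policy is uniquely optimal. For small $\lambda>0$, reverse the decision with probability $\lambda/\big(P(z)P(y\mid x)\big)$. The joint probability of $z$, $h$, $y$ and a reversal is

$$\sum_x P(z)P(h)P(x\mid z,h)P(y\mid x)\,\frac{\lambda}{P(z)P(y\mid x)}=\lambda P(h).$$

This is the same for both districts, so the reversals cancel and the law of $(D,H,Y)$ is unchanged. No utility function can tell the two policies apart.

This paper finds all obstructions of this kind. After fixing notation (Section 2), we characterize the behaviours that can be incentivized (Section 3) and derive two graphical criteria (Section 4). Section 5 applies them to fairness and reward design, Section 6 discusses earlier work, and Section 7 concludes. Proofs are in Appendix A.

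## 2 Setup

### 2.1 Diagrams and environments

We use the single-decision structural causal influence models of Carey et al. (2020). A diagram $\mathcal G$ is a directed acyclic graph with structure nodes, a decision $D$, and childless utility nodes. In a model, each node other than $D$ is a function of its parents and its own independent exogenous variable. All domains are finite. The agent maximizes the expected sum of the utility nodes. We discard utility nodes that do not descend from $D$, since they do not affect optimality.

The parents $\mathbf O$ of $D$ are the *observations*, and the other structure nodes are *hidden*. A *context* is a value $o$ of $\mathbf O$. The domains of $D$ and of each observation are fixed, with at least two elements each. There are $\ell$ observations, $n$ contexts and $k$ decisions. A *policy* is a conditional distribution of $D$ given $\mathbf O$, and a *behaviour* is a deterministic policy.

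**Definition 1** (Environment). An *environment* assigns a finite domain to each hidden node and a conditional probability table to each structure node. Its *context distribution* $P$ is the law of $\mathbf O$. The environment is *positive* if $P(o)>0$ for all $o$. An *objective* assigns to each utility node a real function of its parents.

Every environment and objective arise from some model, and they determine the expected utility of each policy. Put

$$K=k\,n\,(n+1)^{\ell(\ell+1)/2}.$$

A statement holds in *almost every environment* if, for any choice of hidden domains of size at least $K$, it fails only on a Lebesgue-null set of tables.

### 2.2 Cores

The following notions are adapted from the theory of hidden-variable graphs (Tian and Pearl, 2002; Richardson et al., 2023).

**Definition 2** (Feeding and linking). A *hidden path* is a directed path of positive length whose interior nodes are all hidden. Among observations and utility nodes, $W$ *feeds* $V$ if there is a hidden path from $W$ to $V$. Two such nodes are *linked* if some hidden node has a hidden path to each.

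**Definition 3** (Core). Fix a utility node $U$. For $C\subseteq\mathbf O$:

- $\operatorname{dis}(C)$ consists of the members of $C$ joined to $U$ by a chain of links within $C\cup\{U\}$.
- The *head* $\operatorname{hd}(C)$ consists of the members of $C$ that feed nothing in $C\cup\{U\}$.
- The *scope* $\operatorname{sc}(C)$ consists of $C$ and all observations that feed something in $C\cup\{U\}$.

For $V\in\operatorname{hd}(C)$, a *step at $V$* replaces $C$ by $C^V:=\operatorname{dis}(C\setminus V)$. The *cores* are the sets reachable from $C_0:=\operatorname{dis}(\mathbf O)$ in zero or more steps.

In the lending example the cores are $\{X\}$, with head $\{X\}$ and scope $\{Z,X,Y\}$, and $\emptyset$, with scope $\{Y\}$.

For $C\subseteq\mathbf O$, write

$$q_C(o)=\Pr\big(C=o_C\mid \operatorname{do}(\mathbf O\setminus C=o_{\mathbf O\setminus C})\big),$$

so that $q_{\mathbf O}=P$ and $q_\emptyset=1$. In a positive environment, each step from a core has an averaging operator on functions $R$ of the context:

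$$T_{C,V}R=\sum_{o_V}\frac{q_C}{q_{C\setminus V}}\,R .$$

Its weights are positive, sum to one, and can be computed from $\mathcal G$ and $P$ alone (Lemma 12).

## 3 Incentivizable behaviour

### 3.1 Definition

A constant objective makes every behaviour optimal, so we ask for unique optimality.

**Definition 4** (Incentivizable behaviour). An environment *can incentivize* a behaviour $\pi$ if some objective makes $\pi$ the only optimal policy. A diagram can incentivize $\pi$ if one of its environments can.

Let $Q(o,d)$ be the expected total utility of choosing $d$ in context $o$. Then $\pi$ is the only optimal policy exactly when the environment is positive and

$$Q(o,\pi(o))>Q(o,d)\qquad\text{for all } o \text{ and all } d\ne\pi(o). \tag{1}$$

### 3.2 Linear criterion

We need to know which functions $Q$ can occur. In the lending example, $\sum_xP(x\mid z)\,Q(z,x,y,d)$ cannot depend on $z$. This is a Verma constraint (Robins, 1986; Verma and Pearl, 1990). The next definition imposes such constraints at every core.

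**Definition 5** (Linear test). Let $P$ be the context distribution of a positive environment. A *coherent family* for $U$ assigns to each core $C$ a real function $R_C$ of the context, depending only on the coordinates in $\operatorname{sc}(C)$, such that

$$T_{C,V}R_C=R_{C^V}\qquad\text{for all } V\in\operatorname{hd}(C). \tag{2}$$

Let $\mathcal L_U(P)$ be the vector space of the components $R_{C_0}$ of coherent families, and let $\mathcal L(P)=\sum_U\mathcal L_U(P)$. A behaviour *passes at $P$* if (1) has a solution with $Q(\cdot,d)\in\mathcal L(P)$ for every $d$.

By rescaling, we may require a gap of at least one in (1). The test is therefore a linear program. For a fixed diagram and rational $P$, it runs in time polynomial in the size of the tables of $P$ and $\pi$.

**Theorem 6** (Linear Criterion). *Let $\mathcal G$ be any single-decision diagram and $\pi$ a behaviour.*

1. *If an environment can incentivize $\pi$, then $\pi$ passes at its context distribution.*
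2. *In almost every environment, the converse holds.*
3. *If $\pi$ fails at $P$, there is one policy $\pi'\neq\pi$ that has the same expected utility as $\pi$ in every model on $\mathcal G$ with context distribution $P$.*

*Proof.* See Appendix A.2, where Lemma 15 gives soundness and Lemma 17 gives completeness. ∎

The hidden mechanisms generally cannot be recovered from $P$, and they affect which objective will produce a given behaviour. By Theorem 6, they almost never affect whether such an objective exists, once $P$ is known.

In the lending example, fix $y$ and $z$ and average the advantage of approval over $x$. If the behaviour varies with $x$, this average can be given any real value. If not, its sign is fixed. So a behaviour fails exactly when, for some qualification, it always approves one district and always rejects the other. Hence $14^2=196$ of the $256$ behaviours can be incentivized.

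### 3.3 Unknown context distributions

In that example the answer does not depend on $P$. In general it does, and the dependence is hard to eliminate.

**Theorem 7** (Diagram-Level Criterion and Hardness).

1. *A diagram can incentivize $\pi$ if and only if $\pi$ passes at the context distribution of one of its positive environments.*
2. *There is a fixed diagram, with four observations and one utility node, for which deciding this is NP-hard. The input is the table of $\pi$, and the decision is binary.*

The proof is in Appendix A.3. It constructs behaviours whose optimality forces inequalities on $P$, whatever the objective.

## 4 What a behaviour can read

Two natural questions have purely graphical answers. In this section the diagram has one utility node.

### 4.1 Definitions

**Definition 8** (Reading). A behaviour *reads* an observation $W$ if it makes different decisions in two contexts that differ only at $W$.

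**Definition 9** (Supported set, free observation). For $A\subseteq\mathbf O$, start from $C_0$ and take steps at variables outside $A$ for as long as possible. Call the resulting core $\langle A\rangle$. The set $A$ is *supported* if $A\subseteq\operatorname{sc}(\langle A\rangle)$. An observation $W$ is *free* if $\{W\}$ is supported.

The order of the steps does not matter (Lemma 13), so both properties can be checked in time polynomial in the size of the graph.

### 4.2 Graphical criteria

**Theorem 10** (Read-Set Graphical Criterion). *A diagram can incentivize some behaviour that reads exactly the observations in $A$ if and only if $A$ is supported. In that case, almost every environment can do so.*

*Proof.* Combine Lemmas 18 and 19 with Theorem 6. ∎

**Theorem 11** (Free-Observation Graphical Criterion). *A diagram can incentivize every behaviour that reads only observations in $S$ if and only if every member of $S$ is free. In that case, almost every environment can incentivize all of them.*

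*Proof.* Combine Lemmas 18 and 20 with Theorem 6. ∎

The observations that meet the d-connection condition of Carey et al. (2020, Theorem 10), usually called *requisite*, are exactly those in $\operatorname{sc}(C_0)$.¹ So ignoring nonrequisite observations is the only restriction that a diagram places on behaviour if and only if every requisite observation is free.

| Can an incentivized behaviour… | Criterion | Lending example |
|---|---|---|
| read $W$? (known) | $W\in\operatorname{sc}(C_0)$ | $Z$, $X$ and $Y$ |
| read exactly $A$? (new) | $A$ is supported | all sets but $\{Z\}$ and $\{Z,Y\}$ |
| be any function of $S$? (new) | all of $S$ is free | $S\subseteq\{X,Y\}$ |
| equal $\pi$? (new) | linear test | 196 of 256 behaviours |

Table 1: The existing criterion and the three new ones.

¹ Two nodes are d-connected exactly when some walk joins them on which the conditioned interior nodes are precisely the colliders. Take such a walk from $W$ to $U$ that does not return to $W$. It avoids $D$, since $D$ would be a collider followed by a conditioned non-collider. Its colliders are therefore observations, and its other interior nodes are hidden. Such a walk exists exactly when $W$ feeds, or is linked to, the start of a chain of links ending at $U$.

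## 5 Applications

### 5.1 Auditing a claim of necessity

A lender may claim that it must read district to perform optimally. The response incentive criterion cannot refute this, since district can help the lender infer aptitude from school.

Theorem 10 gives a check that needs no knowledge of the objective. In the lending diagram, a uniquely optimal rule that reads district must also read school. Lemma 18 covers ties as well. If a rule based only on district and qualification is optimal in a positive environment, it stays optimal when its district input is replaced by a constant. For such a rule, the claim of necessity contradicts the diagram. The resulting rule may still be unfair, because district affects qualification.

This conclusion depends on what the objective can use. If we add the edge $X\to U$, district becomes free. In almost every environment, some objective then makes $D=Z$ uniquely optimal, although no objective takes $Z$ as an input.

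### 5.2 Combining rewards

Suppose an agent sees a binary flag $Z$ indicating that it is being evaluated. It also sees a sensor reading $X$, caused by $Z$ and a hidden state $H$. We would like to rule out the behaviour "comply exactly when the flag is on".

A task reward $U_1(H,D)$ cannot incentivize this behaviour, because $\mathcal L_{U_1}(P)$ consists of the functions whose conditional mean given $Z$ is constant. Nor can a sensor-based reward $U_2(X,D)$, because $\mathcal L_{U_2}(P)$ consists of the functions of $X$.

However, whenever $X$ and $Z$ are dependent, these two spaces together span all functions of $(Z,X)$. By Theorem 6, in almost every environment some sum $U_1+U_2$ incentivizes the behaviour. Reward terms must therefore be checked jointly. Merging them into one utility node gives a sound, though possibly conservative, way to use Section 4.

## 6 Related Work

We draw on work about incentives in influence diagrams, rationalizable behaviour, and hidden-variable models.

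### 6.1 Incentives in influence diagrams

The criteria of Carey et al. (2020) were developed further by Everitt et al. (2021) and Carey et al. (2025). Value-of-information criteria for several decisions are studied by van Merwijk et al. (2022) and Carey et al. (2024). These works ask whether given variables can matter to an optimal agent. To our knowledge, none characterizes the policies that a diagram permits.

### 6.2 Rationalizable behaviour

When the whole environment is known, finding a reward that makes a policy optimal is a linear program (Ng and Russell, 2000), and some tasks have no suitable reward (Abel et al., 2021). Theorem 6 decides existence without access to the hidden mechanisms.

Green and Osband (1991), Green and Park (1996), and Shmaya and Yariv (2016) ask which responses to evidence are consistent with Bayesian reasoning. Our soundness argument is a relative of the sure-thing conditions in that literature, and of Pearl's (2016) causal sure-thing principle. Varando et al. (2015) describe the decisions of fully observed Bayesian network classifiers through signs of polynomials.

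### 6.3 Hidden-variable models

Our main technical debt is to this literature. Equation (2) expresses the constraints of Tian and Pearl (2002), which define the nested Markov model (Richardson et al., 2023). With $U$ adjoined, our cores are that model's intrinsic sets, and our supported sets are the parameterizing sets of Evans (2018). Free observations are those *densely connected* to $U$ (Shpitser et al., 2018). Evans (2021) shows that densely connected variables can be made equal, which is the closest precursor of Theorem 11 and concerns a single pair of variables.

Lemma 16 is a linear counterpart of the parameterization of Evans and Richardson (2019). Lemma 17 adapts the idea, used by Evans (2018), of perturbing the uniform distribution through shared hidden variables. Its passage from one example to almost all environments follows Meek (1995).

Evans (2018) shows that hidden-variable and nested models agree up to inequality constraints. Becsi and Hoban (2026) study the gap between them using negative probabilities. We hold an ordinary environment fixed and vary only the objective, and show that this almost always reaches the entire space $\mathcal L(P)$. Inequality constraints then matter only through the choice of $P$, where they produce the hardness in Theorem 7.

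## 7 Conclusion

A diagram limits both what an optimal agent responds to and how it responds. For a single decision, a linear test describes those limits exactly in almost every environment. With one utility node, two graph checks determine which sets of inputs can be used and which can be used arbitrarily.

The impossibility results hold in every positive environment. The completeness results assume large hidden domains, and give no lower bound on how strongly a bounded objective can favour the behaviour. Quantifying that margin, and treating several decisions, remain open.

## References

- D. Abel, W. Dabney, A. Harutyunyan, M. Ho, M. Littman, D. Precup, and S. Singh. On the expressivity of Markov reward. In *NeurIPS*, 2021.
- P. Becsi and M. Hoban. Bounding classical and quantum correlations in Bayesian networks with quasiprobabilities. arXiv:2606.23372, 2026.
- R. Carey, E. Langlois, T. Everitt, and S. Legg. The incentives that shape behaviour. arXiv:2001.07118, 2020.
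- R. Carey, S. Lee, and R. Evans. Toward a complete criterion for value of information in insoluble decision problems. arXiv:2407.09883, 2024.
- R. Carey, E. Langlois, C. van Merwijk, S. Legg, and T. Everitt. Incentives for responsiveness, instrumental control and impact. *Artificial Intelligence*, 2025.
- R. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46(6A), 2018.
- R. Evans. Dependency in DAG models with hidden variables. In *UAI*, 2021.
- R. Evans and T. Richardson. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, 25(2), 2019.
- T. Everitt, R. Carey, E. Langlois, P. Ortega, and S. Legg. Agent incentives: A causal perspective. In *AAAI*, 2021.
- E. Green and K. Osband. A revealed preference theory for expected utility. *Review of Economic Studies*, 58(4), 1991.
- E. Green and I.-U. Park. Bayes contingent plans. *Journal of Economic Behavior and Organization*, 31(2), 1996.
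- C. Meek. Strong completeness and faithfulness in Bayesian networks. In *UAI*, 1995.
- A. Ng and S. Russell. Algorithms for inverse reinforcement learning. In *ICML*, 2000.
- J. Pearl. On the testability of causal models with latent and instrumental variables. In *UAI*, 1995.
- J. Pearl. The sure-thing principle. *Journal of Causal Inference*, 4(1), 2016.
- T. Richardson, R. Evans, J. Robins, and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 51(1), 2023.
- J. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 7, 1986.
- E. Shmaya and L. Yariv. Experiments on decisions under uncertainty: A theoretical framework. *American Economic Review*, 106(7), 2016.
- I. Shpitser, R. Evans, and T. Richardson. Acyclic linear SEMs obey the nested Markov property. In *UAI*, 2018.
- J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. In *UAI*, 2002.
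- C. van Merwijk, R. Carey, and T. Everitt. A complete criterion for value of information in soluble influence diagrams. In *AAAI*, 2022.
- G. Varando, C. Bielza, and P. Larrañaga. Decision boundary for discrete Bayesian network classifiers. *JMLR*, 16, 2015.
- T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *UAI*, 1990.

## A Proofs

### A.1 Preliminaries

Fix a model with a positive environment, and a utility node $U$. For an observation $V$, let $I_V(o)$ indicate that $V$ takes the value $o_V$ when all other observations are set as in $o$.

Substituting the structural functions of the hidden nodes shows two things. First, $I_V$ involves only the coordinates of $V$ and its feeders. Second, it involves only the exogenous variables of $V$ and of the hidden nodes with a hidden path to $V$. So unlinked nodes use disjoint sets of exogenous variables. Also,

$$\sum_{o_V}I_V=1,\qquad q_C=\mathbb E\prod_{V\in C}I_V .$$

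**Lemma 12** (after Tian and Pearl, 2002).

(a) *$q_C\ge P>0$, and $q_C$ depends only on the coordinates of $C$ and its feeders.*

(b) *If $V\in C$ feeds nothing in $C$, then $\sum_{o_V}q_C=q_{C\setminus V}$.*

(c) *If $C$ and $C'$ are disjoint and have no link between them, then $q_{C\cup C'}=q_Cq_{C'}$.*

(d) *For each core $C$ and $V\in\operatorname{hd}(C)$, the functions $q_C$ and $q_{C\setminus V}$ are determined by $\mathcal G$ and $P$.*

*Proof.* Parts (a)–(c) follow from the product formula and the facts above. For (d), suppose $q_C$ is known, and order $C$ topologically. By (b), we obtain $q$ for each initial segment of $C$. By (c) and telescoping,

$$q_{\operatorname{dis}(C)}=\prod_{V\in\operatorname{dis}(C)}\frac{q_{C_{\le V}}}{q_{C_{<V}}}.$$

Start from $q_{\mathbf O}=P$ and alternate this formula with (b). ∎

Call $B\subseteq\mathbf O$ *anchored* if $\operatorname{dis}(B)=B$. Every core is anchored, and every anchored set lies in $C_0$.

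**Lemma 13.** *Let $B\subseteq C$, with $B$ anchored, and let $V\in\operatorname{hd}(C)$. If $V\in B$, then $V\in\operatorname{hd}(B)$. If $V\notin B$, then $V\notin\operatorname{sc}(B)$ and $B\subseteq C^V$. Consequently, $\langle A\rangle$ is the largest anchored set whose head lies in $A$.*

*Proof.* The variable $V$ feeds nothing in $B\cup\{U\}$. If $V\notin B$, the chains joining $B$ to $U$ survive its removal. This proves the first two claims. It follows that an anchored set with head in $A$ survives every step taken outside $A$. The final core is itself such a set. ∎

**Lemma 14.** *Let $C$ be a core, $V\in\operatorname{hd}(C)$, $B\subseteq\mathbf O$, and $g$ a function of the context. If $V\in B$, put $g'=\sum_{o_V}g$. If $V\notin B$, assume that $g$ does not depend on $o_V$, and put $g'=g$. Then*

$$T_{C,V}\Big(g\,\frac{q_{C\setminus B}}{q_C}\Big)=g'\,\frac{q_{(C\setminus V)\setminus B}}{q_{C\setminus V}}.$$

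*If also $B\cap(C\setminus V)\subseteq C^V$, the right side equals $g'\,q_{C^V\setminus B}/q_{C^V}$.*

*Proof.* The left side is $\big(\sum_{o_V}g\,q_{C\setminus B}\big)/q_{C\setminus V}$. If $V\in B$, then $q_{C\setminus B}$ does not depend on $o_V$. If $V\notin B$, apply Lemma 12(b). This gives the identity.

Under the extra hypothesis, $J=(C\setminus V)\setminus C^V$ is disjoint from $B$. It has no link to $C^V$, so $q_J$ cancels by Lemma 12(c). ∎

The same cancellation gives

$$q_{C_0\setminus B}/q_{C_0}=q_{\mathbf O\setminus B}/P\qquad\text{for } B\subseteq C_0. \tag{3}$$

### A.2 The linear criterion

**Lemma 15** (Linear Criterion Soundness). *For each $d$, the function $o\mapsto\mathbb E[U\mid\mathbf O=o,\operatorname{do}(D=d)]$ lies in $\mathcal L_U(P)$.*

*Proof.* Let $F(o)$ be the random value of $U$ under $\operatorname{do}(\mathbf O=o,D=d)$. It involves only the coordinates that feed $U$, and only the exogenous variables of $U$ and of hidden nodes with a hidden path to $U$. For any $C\subseteq\mathbf O$, put

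$$R_C=\mathbb E\Big[F\prod_{V\in C}I_V\Big]\Big/q_C .$$

Then $R_{\mathbf O}$ is the function in question, and $R_C$ depends only on $\operatorname{sc}(C)$. The factors indexed by $C\setminus\operatorname{dis}(C)$ are jointly independent of the remaining factors and $F$, so $R_C=R_{\operatorname{dis}(C)}$. If $V\in\operatorname{hd}(C)$, then $o_V$ occurs in the numerator only through $I_V$. Summing over $o_V$ gives $T_{C,V}R_C=R_{C\setminus V}=R_{C^V}$. ∎

For a core $B$, let $\Phi_B$ be the space of functions of $o_{\operatorname{sc}(B)}$ that sum to zero over each single coordinate in $\operatorname{hd}(B)$. Put $N=\sum_B\dim\Phi_B$. This number does not depend on the environment.

**Lemma 16** (Basis). *The map*

$$(\varphi_B)_B\longmapsto\sum_B\varphi_B\,q_{\mathbf O\setminus B}/P$$

*is an isomorphism from $\bigoplus_B\Phi_B$ onto $\mathcal L_U(P)$. In particular, $\dim\mathcal L_U(P)=N\le n$, and the spaces $\Phi_B$ are linearly independent.*

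*Proof.* For a core $B$ and $\varphi\in\Phi_B$, define

$$R_C^{B,\varphi}=\begin{cases}\varphi\,q_{C\setminus B}/q_C&\text{if } B\subseteq C,\\ 0&\text{otherwise.}\end{cases}$$

This depends only on $\operatorname{sc}(C)$. We check (2) using Lemmas 13 and 14.

- If $B\not\subseteq C$, both sides vanish.
- If $B\subseteq C$ and $V\in B$, then $V\in\operatorname{hd}(B)$. So $\sum_{o_V}\varphi=0$, and both sides vanish.
- If $B\subseteq C$ and $V\notin B$, then $\varphi$ does not depend on $o_V$ and $B\subseteq C^V$. Lemma 14 gives (2).

By (3), the map therefore takes values in $\mathcal L_U(P)$. Note that a coherent family is determined by its component at $C_0$, through (2).

For injectivity, take a nonzero tuple and an inclusion-minimal $B$ with $\varphi_B\ne0$. The summed family has component $\varphi_B/q_B\neq0$ at $B$. Its component at $C_0$ is therefore nonzero.

For surjectivity, take a coherent family and visit the cores in order of increasing size. Suppose that all components already visited are zero when we reach $B$. Then (2) gives $\varphi:=q_BR_B\in\Phi_B$. Subtracting $R^{B,\varphi}$ makes the component at $B$ zero and leaves the earlier ones unchanged. At the end the whole family is zero.

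Finally, apply injectivity in an environment with independent uniform observations. There every $q_C$ is constant, so the $\Phi_B$ are independent. ∎

**Lemma 17** (Linear Criterion Completeness). *In almost every environment, for any functions $R^d\in\mathcal L_U(P)$, one for each decision $d$, there is a utility function at $U$ with*

$$\mathbb E[U\mid\mathbf O=o,\operatorname{do}(D=d)]=R^d(o)\qquad\text{for all } o,d.$$

*Proof.* Consider the linear map that sends a utility function to the array $P(o)\,\mathbb E[U\mid o,\operatorname{do}(d)]$. Its matrix entries are the probabilities $\Pr(\mathbf O=o,\mathbf{Pa}_U=x\mid\operatorname{do}(d))$, which are polynomials in the environment's tables. By Lemmas 15 and 16, the claim holds in any positive environment where this matrix has rank at least $kN$.

Almost every environment is positive, and a nonzero polynomial vanishes only on a null set. Applying this to a $kN\times kN$ minor, it suffices to construct one environment with rank at least $kN$.

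*Step 1: factor a basis.* Each $\Phi_B$ has a basis of products

$$\varphi=\prod_{W\in\operatorname{sc}(B)}a_W(o_W),$$

where $a_W$ sums to zero for $W\in\operatorname{hd}(B)$. List these over all cores as $\varphi_1,\dots,\varphi_N$, with cores $B_1,\dots,B_N$. They are linearly independent by Lemma 16.

Fix $\varphi=\varphi_i$ and $B=B_i$. Define one-variable functions $h_W$ as follows:

- $h_W=a_W$ for $W\in\operatorname{hd}(B)$;
- $h_W$ is any nowhere-zero function with sum zero, for $W\in B\setminus\operatorname{hd}(B)$;
- $h_W=1$ for $W\in\operatorname{sc}(B)\setminus B$, and for $W=U$.

Each $W\in\operatorname{sc}(B)\setminus\operatorname{hd}(B)$ feeds some member $c(W)$ of $B\cup\{U\}$. For $V\in B\cup\{U\}$, put

$$g_{i,V}=h_V\prod_{W:\,c(W)=V}\frac{a_W}{h_W}.$$

The product of these functions is $\varphi_i$. For $V\in B$, the function $g_{i,V}$ depends only on $V$ and its feeders, and sums to zero over $o_V$. The function $g_{i,U}$ depends only on the feeders of $U$.

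*Step 2: build the environment.* For each link $e$ within $\mathbf O\cup\{U\}$, choose a hidden node that witnesses it. Let that node draw an independent $\xi_e$, uniform on $\{0,\dots,N\}$.

Each hidden node outputs a record of the variables $\xi_e$, the observations and the decision that it draws or receives from its parents. There are at most $K$ possible records at each node, so they fit in its domain. Tables on unused values are arbitrary. Each $V\in\mathbf O\cup\{U\}$ now has access to its feeders and to $\xi_e$ for every link $e$ at $V$. The node $U$ also has access to $D$, because every directed path from $D$ to $U$ is a hidden path.

Choose functions $\psi_1,\dots,\psi_N$ on $\{0,\dots,N\}$ that have mean zero and are orthonormal under the uniform law. For each $i$, choose a spanning tree of links on $B_i\cup\{U\}$. Let $\tau_{i,V}$ be the product of $\psi_i(\xi_e)$ over the edges $e$ of this tree at $V$. Give each observation $V$ the conditional distribution

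$$\frac1{|\operatorname{dom}(V)|}\Big(1+\eta\sum_{i:\,V\in B_i}\tau_{i,V}\,g_{i,V}(o)\Big). \tag{4}$$

For small $\eta>0$, this is positive and sums to one over $o_V$.

*Step 3: compute the rank.* Take the utility function $\mathbf 1[D=d]\,\tau_{i,U}\,g_{i,U}$. Its array vanishes at decisions other than $d$. At $d$ it equals $m_i(o)$, the expectation over $\xi$ of $\tau_{i,U}\,g_{i,U}$ times the product of (4) over all observations.

Expand this product. In each term, every observation selects either the summand $1$ or an index $j$. Regard $U$ as selecting $i$.

Suppose one endpoint of an edge $e$ of the $i$th tree selects $i$. Only the two endpoints of $e$ use $\xi_e$. By the choice of the $\psi_j$, the term has expectation zero unless the other endpoint also selects $i$. Since the tree is connected, all of $B_i$ selects $i$ in every surviving term.

The term in which all other observations select $1$ contributes $\eta^{|B_i|}\varphi_i/n$. The remaining terms have higher order in $\eta$. Hence

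$$n\,\eta^{-|B_i|}\,m_i\longrightarrow\varphi_i\qquad\text{as }\eta\to0 .$$

For small $\eta>0$, the $m_i$ are therefore linearly independent. Varying $i$ and $d$ gives rank at least $kN$. ∎

*Proof of Theorem 6.* Part 1 follows by summing Lemma 15 over the utility nodes.

For part 2, Lemma 17 holds for all utility nodes at once outside a finite union of null sets. Decompose a solution of the test into its components in the spaces $\mathcal L_U(P)$, and realize each at its own node.

For part 3, we use Gordan's theorem: if finitely many linear functionals on a finite-dimensional real space are never all positive, then some nontrivial nonnegative combination of them is zero. If $\pi$ fails, this gives numbers $\lambda(o,d)\ge0$ for $d\ne\pi(o)$, not all zero, such that

$$\sum_{o}\sum_{d\ne\pi(o)}\lambda(o,d)\big(Q(o,\pi(o))-Q(o,d)\big)=0$$

whenever every $Q(\cdot,d)$ lies in $\mathcal L(P)$. Rescale so that $\sum_d\lambda(o,d)\le P(o)$. Let $\pi'$ choose each $d\ne\pi(o)$ with probability $\lambda(o,d)/P(o)$, and $\pi(o)$ otherwise. The displayed sum is the difference between the expected utilities of $\pi$ and $\pi'$. By Lemma 15, it vanishes in every model with context distribution $P$. ∎

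### A.3 Unknown context distributions

*Proof of Theorem 7, part 1.* Necessity is part 1 of Theorem 6. Conversely, suppose that $\pi$ passes in a positive environment. Enlarge its hidden domains to size at least $K$ by adding unused values. Expand a solution $Q$ as in Lemma 16, separately for each utility node, and hold the functions $\varphi_B$ fixed.

Every $q_C$ is a polynomial in the tables. So the same expansion satisfies the strict inequalities (1) in all nearby environments, and $\pi$ passes in each of them. By Theorem 6, almost all of these can incentivize $\pi$. ∎

*Proof of Theorem 7, part 2.* Take observations $Z,X,Y,W$ and hidden nodes $L,H$. Besides the edges into $D$, include

$$Z\to X\to Y,\qquad L\to X,Y,W,\qquad H\to W,U,\qquad D\to U .$$

The cores are $\{X,Y,W\}$, $\{X,W\}$, $\{W\}$ and $\emptyset$. Their scopes are $\mathbf O$, $\{Z,X,W\}$, $\{W\}$ and $\emptyset$. Write $m=P(x,y,w\mid z)\,R$. Equation (2) says that $R\in\mathcal L(P)$ exactly when there are constants $c$ and $t_w$ with

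$$\sum_w m=c\,P(x,y\mid z),\qquad \sum_{x,y}m=t_w\quad\text{for all } z. \tag{5}$$

These imply $\sum_wt_w=c$.

*The reduction.* Take a CNF formula with variables $1,\dots,s$ and $r\ge2$ nonempty clauses. Let $W$ and $D$ be binary, $X\in\{0,\dots,s\}$ and $Y\in\{0,\dots,r-1\}$. The values of $Z$ are the $r$ clauses and $r$ *guards*, numbered $0,\dots,r-1$.

For a clause $z$, let $E_z$ consist of the pairs $(x,y)$, with $x\geq1$ and $y\in\{0,1\}$, such that setting variable $x$ to $y$ makes a literal of $z$ true. For guard number $j$, let $E_z=\{(0,j)\}$. Define

$$\pi(z,x,y,w)=\begin{cases}1&\text{if }(x,y)\in E_z,\\ w&\text{if }(x,y)\notin E_z\text{ and } z\text{ is a clause},\\ 1-w&\text{if }(x,y)\notin E_z\text{ and } z\text{ is a guard}.\end{cases}$$

This table has polynomial size. We claim that $\pi$ passes at $P$ if and only if

$$P(E_z\mid z)+P(E_{z'}\mid z')>1\qquad\text{for every clause } z\text{ and guard } z'. \tag{6}$$

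Passing means that some $m$ satisfying (5) is positive where $\pi=1$ and negative where $\pi=0$. Given such an $m$, its entries on $E_z$ force $c>0$ and $0<m<c\,P(x,y\mid z)$ there. For a clause $z$, the entries with $w=0$ outside $E_z$ are negative, so $t_0<c\,P(E_z\mid z)$. Likewise $t_1<c\,P(E_{z'}\mid z')$ for a guard $z'$. Adding these gives (6).

Conversely, assume (6). Take $c=1$ and $t_0+t_1=1$, with $t_0<P(E_z\mid z)$ for all clauses and $t_1<P(E_{z'}\mid z')$ for all guards. For a clause $z$, choose $\mu\in(0,1)$ with $\mu P(E_z\mid z)>t_0$. Set $m(z,x,y,0)=\mu P(x,y\mid z)$ on $E_z$, and choose negative entries outside $E_z$ that bring the total to $t_0$. Then

$$m(z,x,y,1):=P(x,y\mid z)-m(z,x,y,0)$$

is positive everywhere and sums to $t_1$. Treat the guards in the same way, with the two values of $w$ exchanged. This proves the claim.

By part 1, it remains to show that some positive environment satisfies (6) exactly when the formula is satisfiable.

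Suppose $\alpha$ is a satisfying assignment. Let $Z$ and $W$ be independent and uniform. If $Z$ is a clause, let $X$ name a variable through which $\alpha$ satisfies it. If $Z$ is a guard, let $X=0$. Let $Y=\alpha(X)$ when $X\ge1$, and let $Y$ be uniform when $X=0$. The left side of (6) is then $1+1/r$. Adding a little uniform noise to $X$ and $Y$ makes the environment positive and preserves (6).

Now suppose that a model satisfies (6). Let $Y_x$ be the value of $Y$ under $\operatorname{do}(X=x)$. The tuple $(Y_x)_x$ is independent of $Z$, and $Y=Y_X$. For guard number $j$, this gives $P(E_{z'}\mid z')\le\Pr(Y_0=j)$, which is at most $1/r$ for some $j$. So $P(E_z\mid z)>1-1/r$ for every clause $z$.

Consider the random assignment $\alpha(x)=\mathbf 1[Y_x=1]$. It is independent of $Z$, and it satisfies $z$ whenever $(X,Y)\in E_z$. It therefore violates each clause with probability less than $1/r$. By the union bound, it satisfies all clauses with positive probability. ∎

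The last argument is a form of Pearl's (1995) instrumental inequality. Adding the edge $Z\to Y$ changes no core, head or scope, yet makes (6) attainable for every formula. So the behaviours that a diagram can incentivize are not determined by its cores, heads and scopes alone.

### A.4 Graphical criteria

Here $U$ is the only utility node.

**Lemma 18** (Soundness of Both Graphical Criteria). *Fix a positive environment, an objective, and an optimal behaviour $\pi$.*

(a) *If $\pi$ reads only observations in $A$, then it remains optimal when its inputs in $A\setminus\operatorname{sc}(\langle A\rangle)$ are replaced by any constants.*

(b) *If $\pi$ is uniquely optimal and $W$ is not free, then there are no values $w,w'$ and decisions $d\neq d'$ such that $\pi$ always chooses $d$ when $W=w$ and always chooses $d'$ when $W=w'$.*

*Proof.* For $A\subseteq\mathbf O$, compose the operators $T_{C,V}$ along the steps from $C_0$ to $\langle A\rangle$. The result is a stochastic matrix $T$ on contexts, with $T(o,o)>0$. No step is taken in $A$, so $T(o,\tilde o)=0$ unless $\tilde o_A=o_A$. By Lemma 15, $\bar Q(\cdot,d):=TQ(\cdot,d)$ depends only on $\operatorname{sc}(\langle A\rangle)$.

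For (a), let $o'$ be the context $o$ after the replacement. The decision $\pi(o')$ is optimal at every context in the support of $T(o',\cdot)$. It therefore maximizes $\bar Q(o',\cdot)=\bar Q(o,\cdot)$. Hence

$$\sum_{\tilde o}T(o,\tilde o)\big(Q(\tilde o,\pi(o))-Q(\tilde o,\pi(o'))\big)\le0 .$$

Every summand is nonnegative, because $\pi(\tilde o)=\pi(o)$ on the support of $T(o,\cdot)$. So the summand at $\tilde o=o$ is zero, and $\pi(o')$ is optimal at $o$.

For (b), take $A=\{W\}$. The difference $\bar Q(\cdot,d)-\bar Q(\cdot,d')$ would be positive where $W=w$ and negative where $W=w'$. But it does not depend on $W$. ∎

If $\pi$ is uniquely optimal and reads exactly $A$, the replacement in (a) must leave $\pi$ unchanged, so $A$ is supported. By (b), no nonconstant function of a single non-free observation can be incentivized.

**Lemma 19** (Read-Set Criterion Completeness). *If $A$ is supported, some behaviour that reads exactly $A$ passes in every positive environment.*

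*Proof.* Let $B=\langle A\rangle$, so that $\operatorname{hd}(B)\subseteq A\subseteq\operatorname{sc}(B)$. For each $W\in A$, choose a nowhere-zero function $h_W$ with sum zero. Then $\varphi=\prod_{W\in A}h_W(o_W)$ lies in $\Phi_B$.

Choose distinct decisions $d_0,d_1$. Put $Q(\cdot,d_1)=\varphi\,q_{\mathbf O\setminus B}/P$ and $Q(\cdot,d_0)=0$, and put $Q(\cdot,d)=-1$ for all other $d$. These lie in $\mathcal L(P)$, by Lemma 16 and because constant families are coherent. The unique maximizer is $d_1$ where $\varphi>0$ and $d_0$ where $\varphi<0$. Each $h_W$ takes both signs, so this behaviour reads exactly $A$. ∎

**Lemma 20** (Free-Observation Criterion Completeness). *If every member of $S$ is free, then every behaviour that reads only observations in $S$ passes in every positive environment.*

*Proof.* Write $\langle W\rangle$ for $\langle\{W\}\rangle$. Its head is either $\{W\}$ or empty. Let $B$ consist of those $W\in S$ for which it is $\{W\}$.

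If $W\in S\setminus B$, then $\langle W\rangle$ lies in every core, by Lemma 13. Since $W$ is in its scope but not its head, $W$ feeds something in $\langle W\rangle\cup\{U\}$. So $W$ is in the scope of every core and in the head of none.

If $W\in B$, then $W\in\langle W\rangle$, and by Lemma 13 this set survives until a step is taken at $W$ itself. Therefore $B\subseteq C_0$, and $B\cap(C\setminus V)\subseteq C^V$ for every core $C$ and every $V\in\operatorname{hd}(C)$.

Let $g$ be any function of $o_S$. Let $g_C$ be its sum over the coordinates in $B\setminus C$, and put

$$R_C=g_C\,q_{C\setminus B}/q_C .$$

This depends only on $\operatorname{sc}(C)$. Consider a step at $V$. If $V\in B$, then $g_{C^V}=\sum_{o_V}g_C$. If $V\notin B$, then $V\notin S$, so $g_C$ does not depend on $o_V$ and $g_{C^V}=g_C$. In both cases Lemma 14 gives (2). By (3),

$$g\,q_{\mathbf O\setminus B}/P\in\mathcal L(P).$$

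Now let $\pi$ read only observations in $S$, and take

$$Q(o,d)=\mathbf 1[\pi(o)=d]\;q_{\mathbf O\setminus B}(o)/P(o).$$

Each $Q(\cdot,d)$ lies in $\mathcal L(P)$. The weight $q_{\mathbf O\setminus B}/P$ is positive, so (1) holds. ∎
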